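# Privacy Cost and Optimal Defense for Dual Differentially Private Federated Learning with Non-i.i.d. Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A federated learning (FL) system must hide each record from the server and each client from the other clients. The 2DP-FL mechanism of Xiong, Cai, Takabi, and Li adds noise in both directions, but its convergence theorem accounts only for the noise added by the clients. In this paper, we determine what the two protections cost together under the Polyak-Lojasiewicz (PL) inequality with arbitrary non-i.i.d. data. Let $u$ and $v$ be the squared errors of mean estimation under the uplink and downlink privacy budgets. Existing noisy-gradient methods reach an excess loss of order $u+v$ at best. We prove that, for a fixed condition number, the optimal excess loss of the server's model in dimension $d\ge3$ is of order $u+v\,u^{2/d}$. First, the lower bound is established for interactive mechanisms with unlimited computation. Then, a mechanism is designed that attains it with no extra logarithmic or dimension factor. Finally, for strongly convex losses with Lipschitz Hessians in high dimension, independent noise for each client is shown to yield the optimal rate $u+v^2$, whereas resisting colluding clients costs $u+v$.**

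***Index Terms*—Federated Learning, Differential Privacy, Convergence Analysis, Minimax Lower Bound, Polyak-Lojasiewicz Inequality**

## I. Introduction

Devices in the Artificial Intelligence of Things collect data that are sensitive and differ widely from one owner to the next. FL trains a model on such data without moving them, yet it leaves two channels of leakage: (i) uploads reveal individual records to the server; and (ii) distributed models reveal whole clients to their peers. Differential privacy (DP) can close both channels, but the second protection also prevents the server from telling the clients precisely where to compute. This raises a basic question: *how accurate can the server's model be when both directions of communication are private?*

Xiong *et al.* [1] studied this question through 2DP-FL, in which clients perturb their gradients and the server sends each client an independently perturbed model. Their convergence theorem [1, Theorem 6] bounds the excess loss of the server's model by a geometrically decaying term plus a term proportional to $T\log(1/\delta)/\epsilon^2$. Only the clients' noise enters this bound. The server's noise is dropped by [1, Theorem 4], whose proof treats the expected norm of a centered Gaussian vector as zero. The cost of the second protection has therefore remained undetermined.

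This paper determines that cost. Consider $K$ clients with $n$ records each, a model in $\mathbb R^d$, a record-level uplink budget $\rho_\uparrow$, and a client-level downlink budget $\rho_\downarrow$. Define

$$u=\frac{d}{Kn^2\rho_\uparrow},\qquad v=\min\Big\{1,\frac{d}{K^2\rho_\downarrow}\Big\}.\tag{1}$$

When clients hold many records, $v$ is much larger than $u$. The best existing PL bounds, combined with server noise, are $\tilde O(\kappa(u+v))$ for condition number $\kappa$. We show that the server's model can be polynomially more accurate, and we show exactly how much. Our contributions are the following.

- We prove the lower bound $\Omega(u+vu^{2/d})$, allowing any number of rounds and different messages for different clients (Theorem 4).
- We design a mechanism with error $O(u+\kappa(u+v)\min\{1,\kappa^4u^{2/d}\})$ for $d\ge3$, without convexity (Theorem 7). This is our main convergence theorem, and it is optimal for fixed $\kappa$.
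- For strongly convex losses with Lipschitz Hessians, we obtain $O(u+v^2)$ in every dimension (Theorem 8). This rate is optimal in high dimension, where collusion-proof mechanisms must pay $\Omega(u+v)$ (Theorems 4 and 5).

Section II reviews earlier work, and Section III sets up the problem. Lower bounds are proved in Section IV and mechanisms are analyzed in Section V. Section VI compares the rates, and Section VII concludes.

## II. Related Works

Private optimization under the PL inequality has mostly been studied with one privacy constraint. Wang *et al.* [2] analyzed noisy gradient descent, and Hong *et al.* [3] improved it with a geometric budget schedule, which we borrow. For heterogeneous FL with an untrusted server, Lowy *et al.* [4] obtained the empirical rate $\tilde O(\kappa u)$. Menart *et al.* [5] obtained the corresponding centralized rate and extended it to the Kurdyka-Lojasiewicz condition. Both works exploit the low sensitivity of gradient differences. Lower bounds of order $u$ appear in [6]. If the output itself must be client-level private, an error of order $v$ is necessary [7], [8]. Wei *et al.* [9] added noise in both directions and analyzed one particular algorithm. None of these works characterizes the accuracy of a server-held model under both constraints.

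Several of our tools come from neighboring problems. Salehkaleybar *et al.* [10] introduced multi-resolution gradient estimates for one-shot learning from i.i.d. data with limited communication, and found matching bounds with exponent $1/d$. Our gradient tables follow their idea. Exponential costs in $d$ also arise in non-interactive local DP [11], [12]. Independent downlink perturbations of a preserved central model were used for compression in [13]. Our two downlink notions parallel marginal and joint DP [14], and a different notion of query privacy is studied in [15]. Our lower bounds use information contraction [16], [17] and fingerprinting with beta priors [18]. These techniques do not limit how well a private but interactive downlink can steer the uploads. Theorem 2 supplies that step.

**TABLE I. Notation**

| Notation | Definition |
|---|---|
| $D^k$, $L^k$, $L$ | Dataset of client $k$, its loss, and the global loss |
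| $\Delta(w)$ | Excess loss $L(w)-\inf L$ |
| $G,\mu,\tau,\nu$ | Gradient, smoothness, PL, and Hessian constants |
| $\kappa$, $\lambda$ | $\mu/\tau\ge1$ and $\nu G/\tau^2$ |
| $\Pi_k$ | All messages sent to or by client $k$ |
| $V$ | The server's view: all messages and its own coins |
| $\lVert Y\rVert_{(p)}$ | $(\mathbb E\lVert Y\rVert^p)^{1/p}$ |
| $c,C,C_1,C_2$ | Positive absolute constants; $c$ and $C$ may vary |

## III. System Model & Problem Formulation

There are $K\ge2$ clients. Client $k$ holds an arbitrary dataset $D^k$ of $n$ records, and

$$L^k(w)=\frac1n\sum_{z\in D^k}\ell(w;z),\qquad L(w)=\frac1K\sum_{k=1}^KL^k(w),\qquad w\in\mathbb R^d .$$

We assume $u\le1$, since otherwise the initial model $w_0=0$ already meets our upper bounds. The first three assumptions below are used throughout. The fourth is used only where stated.

1) **Bounded Gradient Variation.** $\|\nabla\ell(w;z)-\nabla\ell(w;z')\|\le2G$ for all $w,z,z'$.

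2) **Lipschitz Continuous Gradient.** Every $\nabla\ell(\cdot;z)$ is $\mu$-Lipschitz.

3) **PL Inequality.** The given datasets satisfy $2\tau\Delta(w)\le\|\nabla L(w)\|^2$ for all $w$, and $\Delta(0)\le G^2/\tau$.

4) **Lipschitz Continuous Hessian.** Every $\ell(\cdot;z)$ is $\tau$-strongly convex, and its Hessian is $\nu$-Lipschitz in operator norm.

The gradient conditions of [1], required of every possible local dataset, imply Assumptions 1 and 2. Together with the PL inequality they also imply the bound on $\Delta(0)$. We bound gradient variation because a strongly convex function cannot have bounded gradients on $\mathbb R^d$. Ridge-regularized logistic regression with bounded features satisfies all four assumptions.

A mechanism has finitely many rounds of messages between the server and individual clients, with independent private coins for all parties. At the end, the server computes a model $\hat w$ from $V$. As in [1], we evaluate this server-side model.

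Each client message is assumed to have a density with respect to a measure that does not depend on the data. Multiplying these densities gives the usual factorization

$$\mathbb P(dV)=f_0(dV)\prod_{k=1}^Kf_k(\Pi_k\mid D^k).\tag{2}$$

Hence independent datasets remain independent given $V$, and the posterior of $D^k$ depends only on its own prior and on $\Pi_k$.

A random variable is $\rho$-zero-concentrated DP ($\rho$-zCDP) if its laws on neighboring inputs have Rényi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$. This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [19]. A mechanism is **dual private** if the following hold for all datasets, whether or not they satisfy Assumption 3.

- *Uplink:* $V$ is $\rho_\uparrow$-zCDP under replacement of one record.
- *Downlink:* each $\Pi_k$ is $\rho_\downarrow$-zCDP under replacement of another client's entire dataset.

It is **collusion-proof** if the downlink condition holds for $(\Pi_k)_{k\in\mathcal C}$, for every coalition $\mathcal C$ and every replaced client outside $\mathcal C$.

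We use these standard facts [19]:

- Adding $\mathcal N(0,\frac{s^2}{2\rho}I)$ to a vector of Euclidean sensitivity $s$ is $\rho$-zCDP.
- Budgets add under adaptive composition, and $m$ replacements turn $\rho$ into $m^2\rho$.
- A bound $D_\alpha\le\alpha B$ for all $\alpha>1$ survives post-processing and mixing over a common random variable. It implies Kullback-Leibler (KL) divergence at most $B$.

## IV. Privacy Cost of Federated Learning

### A. Information Analysis

The lower bound rests on two limits. Uplink privacy limits how much a client can reveal. Downlink privacy prevents the client from knowing which part of its data matters. We begin with the first limit.

*Theorem 1:* Let $X$ be a random sign vector with independent coordinates and mean $\phi$. Given $X=x$, let $V$ have law $P_x$, where $D_\alpha(P_x\|P_{x'})\le\alpha B$ for all $x,x'$ and $\alpha>1$. Then $Z=\|\mathbb E[X\mid V]-\phi\|^2$ satisfies $\mathbb EZ\le2B$ and $\mathbb EZ^2\le CB^2$.

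*Proof:* Let $I_V$ be the KL divergence of the posterior of $X$ from its prior. The prior is a product, so coordinatewise Pinsker inequalities give $Z\le2I_V$. Also $\mathbb EI_V=I(X;V)\le B$, which proves the first claim.

Let $\bar P$ be the marginal law of $V$ and $\Lambda(x,V)=dP_x/d\bar P$. Write $\mathbb E_0$ for expectation with $x$ and $V$ drawn independently from their marginals. Convexity of $y\mapsto y^{1-t}$ gives

$$\mathbb E_0\Lambda^t\le e^{t(t-1)B}\qquad(t\ge1\text{ or }t\le0).$$

If $B\ge1$, Jensen's inequality yields $\mathbb Ee^{I_V/B}\le\mathbb E_0\Lambda^{1+1/B}\le e^2$. Thus $\mathbb EI_V^2\le2e^2B^2$.

If $0<B<1$, put $y=|\ln\Lambda|/\sqrt B$, so that $|\Lambda-1|\le e^{\sqrt By}-1\le\sqrt Be^y$. Bounding KL by $\chi^2$ and applying Jensen's inequality gives

$$\mathbb EI_V^2\le\mathbb E_0(\Lambda-1)^4\le B^2\,\mathbb E_0\big[\Lambda^{4/\sqrt B}+\Lambda^{-4/\sqrt B}\big]\le2e^{20}B^2.\qquad■$$

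The next theorem gives the second limit. In its application, $W$ is a client's transcript, $\xi$ is a location encoded by other clients, and $Y(W,\xi')$ measures what the client reveals about location $\xi'$.

*Theorem 2:* Let $J\ge1$ and $j_0\ge0$ be integers, and let $\rho4^{j_0}\le d$. Let $\xi=(\xi_1,\dots,\xi_J)$ be uniform on $\Xi=(\{\pm1\}^d)^J$, and let $W$ have law $Q_\xi$ given $\xi$. Suppose that $D_\alpha(Q_\xi\|Q_{\xi'})\le\alpha\rho4^{j_0-j}$ for all $\alpha>1$ whenever $\xi$ and $\xi'$ share their first $j$ digits, for $0\le j\le\min\{j_0,J\}$. Then every $Y\ge0$ satisfies

$$\mathbb EY(W,\xi)\le e^{12d+2\rho J}\,2^{-Jd}\,\Big\|\sum_{\xi'\in\Xi}Y(W,\xi')\Big\|_{(2)}.\tag{3}$$

*Proof:* Put $\delta_j=\rho4^{j_0-j}\le d4^{-j}$. Let $Y_j(W,\xi)$ be the sum of $Y(W,\xi')$ over all $\xi'$ that share the first $j$ digits of $\xi$. For $j\le j_0$, $j<j'\le J$, and $p>p'\ge1$, we claim

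$$\|Y_{j'}\|_{(p')}\le\exp\Big(\frac{\delta_j}{p-p'}\Big)\,2^{-(j'-j)d/p}\,\|Y_j\|_{(p)}.\tag{4}$$

Obtain $\xi'$ from $\xi$ by resampling all digits after the $j$-th, and draw $W'\sim Q_{\xi'}$. Hölder's inequality with exponents $p/p'$ and $\alpha=p/(p-p')$ gives

$$\mathbb EY_{j'}(W,\xi)^{p'}\le e^{(\alpha-1)\delta_j}\big(\mathbb EY_{j'}(W',\xi)^p\big)^{p'/p}.$$

Given $(\xi',W')$, the digits $j+1,\dots,j'$ of $\xi$ are uniform. A sum of $p$-th powers of nonnegative numbers is at most the $p$-th power of their sum. Therefore

$$\mathbb EY_{j'}(W',\xi)^p\le2^{-(j'-j)d}\,\mathbb EY_j(W',\xi')^p,$$

and (4) follows.

Let $i=\min\{j_0,J-1\}$. Apply (4) along the levels $0,1,\dots,i,J$ with

$$p_j=1+\tfrac12\big(J^{-1}+2^{-j}-2^{-i}\big)\quad(j\le i),\qquad p_J=1 .$$

The arguments of the exponentials add up to at most

$$\sum_{j<i}d4^{-j}2^{j+2}+2J\delta_i\le8d+(2\rho J+2d),$$

because either $\delta_i=\rho$ or $\delta_i\le d4^{1-J}$. Since $1/p\ge1-(p-1)$, we also have $\sum(j'-j)/p_j\ge J-3/2$. Finally, $p_0\le2$ and $2^{3/2}\le e^2$, which gives (3). ■

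Theorem 2 says that a private downlink concentrates a client's effort on the right location only to a limited degree. Changing the exponent gradually avoids a logarithmic loss in the final rate. We next convert such information bounds into estimation error.

*Theorem 3:* Let the numbers $(1+\phi_i)/2$ be independent $\mathrm{Beta}(\omega,\omega)$ variables. Given $\phi$, let $X_1,\dots,X_H$ be independent sign vectors with independent coordinates and mean $\phi$. Suppose that $X_k$ determines $D^k$ for $k\le H$, and that the other datasets are fixed. Put $\bar X=\frac1H\sum_kX_k$ and $m_k=\mathbb E[X_k-\phi\mid V,\phi]$. For every set $S$ of $d$ coordinates,

$$\mathbb E\|\bar X_S-\mathbb E[\bar X_S\mid V]\|^2\ge\frac{d(H+2\omega)}{H(2\omega+1)}-\Big(\frac{H+2\omega}{2\omega H}\Big)^2\sum_{k=1}^H\mathbb E\|m_{k,S}\|^2.\tag{5}$$

*Proof:* Since $\mathbb E\phi_i^2=1/(2\omega+1)$, the first term on the right is $\mathbb E\|\bar X_S\|^2$. Conjugacy gives $\mathbb E[\phi\mid X_1,\dots,X_H]=H\bar X/(H+2\omega)$. The view depends on $\phi$ only through the $X_k$, so

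$$\mathbb E\Big[\sum_km_k\,\Big|\,V\Big]=\frac{2\omega H}{H+2\omega}\,\mathbb E[\bar X\mid V].$$

By (2), the $X_k$ are independent given $(V,\phi)$. Hence, for $k\ne l$,

$$\mathbb E\langle m_{k,S},m_{l,S}\rangle=\mathbb E\langle(X_k-\phi)_S,(X_l-\phi)_S\rangle=0.$$

Jensen's inequality now bounds $\mathbb E\|\mathbb E[\bar X_S\mid V]\|^2$ by the subtracted term in (5). ■

### B. A Single Curious Client

For the lower bounds, we assume

$$\kappa\ge2,\qquad\lambda\ge1,\qquad\max\{\rho_\uparrow,\rho_\downarrow\}\le d/48,\qquad\rho_\downarrow\ln(1/u)\le d^2.\tag{6}$$

The condition on $\lambda$ matters only under Assumption 4. The last condition holds, for example, if $\rho_\downarrow\le\epsilon^2/\ln(1/\delta)$ with $\epsilon\le1$ and $\delta\le u$.

Fix a smooth function $\chi_0$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$, and let $\chi(y)=\chi_0(\|y\|^2)$. Consider the functions $\chi(y)\langle e,y\rangle$ with $\|e\|\le1$ and $\chi(y)\langle y,Ey\rangle$ with $\|E\|_{\rm op}\le1$. Their first three derivatives are bounded in operator norm by an absolute constant $A\ge1$.

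*Theorem 4:* Under (6), there is a loss satisfying Assumptions 1–3 on all datasets such that every dual private mechanism has, on some datasets,

$$\mathbb E\Delta(\hat w)\ge c\,\frac{G^2}{\tau}\big(u+v\,u^{2/d}\big).\tag{7}$$

The same holds for a loss that also satisfies Assumption 4, with $v^2u^{4/d}$ in place of $vu^{2/d}$.

*Proof:* **The loss.** Let $k_0=2^{j_0}$ be the largest power of two not exceeding $\min\{K/2,\sqrt{d/\rho_\downarrow}\}$. Put $r=k_0G/(3K\tau)$, so that

$$\frac{G\sqrt v}{12\tau}\le r\le\frac G{6\tau}.$$

For a sufficiently large absolute constant $C_1$, set

$$J=\Big\lceil\frac{\ln(1/u)+C_1d}{d\ln2-2\rho_\downarrow}\Big\rceil,\qquad h=2^{-J}r .$$

By (6),

$$J\ln2\le\ln2+\Big(\frac{\ln(1/u)}d+C_1\Big)\Big(1+\frac{6\rho_\downarrow}d\Big)\le\frac{\ln(1/u)}d+C .$$

Consequently,

$$h\ge c\,(G/\tau)\sqrt v\,u^{1/d}.\tag{8}$$

The points $\theta_\xi=rd^{-1/2}\sum_{j\le J}2^{-j}\xi_j$, for $\xi\in\Xi$, form a grid of spacing $2h/\sqrt d$. The number of integer vectors of norm at most $\sqrt d$ is at most $e^d(\sum_{i\in\mathbb Z}e^{-i^2})^d\le5^d$. Greedy selection therefore gives $\Theta\subseteq\Xi$ with $|\Theta|\ge5^{-d}|\Xi|$ whose points are pairwise at least $2h$ apart.

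A record is a pair $(b,x)$ with $\|b\|\le G/2$ and $x=(x_\xi)_{\xi\in\Theta}$, where $x_\xi\in[-1,1]^d$. Its loss is

$$\ell(w;b,x)=\frac{3\tau}4\|w\|^2-\langle b,w\rangle-\frac\gamma{\sqrt d}\sum_{\xi\in\Theta}\langle x_\xi,w-\theta_\xi\rangle\,\chi\Big(\frac{w-\theta_\xi}h\Big).$$

Take $\gamma=\tau h/(2A)$ for the first claim, and the smaller value $\gamma=\tau^2h^2/(AG)$ for the second.

The summands live on balls with disjoint interiors, so the first three derivatives of the last term are bounded by $\gamma A$, $\gamma A/h$, and $\gamma A/h^2$. Thus $\tau I\preceq\nabla^2\ell\preceq2\tau I$ and $\|\nabla\ell-\frac{3\tau}2w\|\le G$. These bounds give Assumptions 1–3. With the second value of $\gamma$, the third derivative is at most $\tau^2/G\le\nu$, which gives Assumption 4. In both cases $\Delta(w)\ge\frac\tau2\|w-w^*\|^2$, where $w^*$ minimizes $L$.

**The term $u$.** Let

$$n'=\min\big\{n,\lfloor\sqrt{d/(12\rho_\uparrow)}\rfloor\big\},\qquad B=n'^2\rho_\uparrow\le d/12,\qquad\omega=\max\{1,6KB/d\}.$$

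Draw $X_1,\dots,X_K\in\{\pm1\}^d$ as in Theorem 3. Client $k$ holds $n'$ copies of $(GX_k/(2\sqrt d),0)$, and its other records are zero. Then $w^*=n'G\bar X/(3n\tau\sqrt d)$.

Theorem 1, applied given $\phi$, yields $\mathbb E\|m_k\|^2\le2B$. The ratio of the subtracted term in (5) to the first term is therefore at most

$$\frac{(K+2\omega)(2\omega+1)B}{2\omega^2d}\le\frac{3KB}{2\omega d}+\frac{3B}d\le\frac12 .$$

So the error in (5) is at least $d/(6\omega)$, and

$$\mathbb E\Delta(\hat w)\ge c\frac{G^2}\tau\min\Big\{\frac{n'^2}{n^2},\frac u6\Big\}\ge c\frac{G^2}\tau u .$$

The last step uses that $n'=n$ or $n'^2\ge d/(48\rho_\uparrow)$.

**The second term.** Now each client holds $n$ copies of a single record. We use $k_0$ clients, called carriers, to encode $\xi\in\Xi$. They all have $x=0$, and their vectors $b$ are assigned as follows.

- For each $1\le j\le\min\{j_0,J\}$, a group of $2^{j_0-j}$ carriers holds $G\xi_j/(2\sqrt d)$.
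- One further carrier holds $\sum_{j_0<j\le J}2^{j_0-j}G\xi_j/(2\sqrt d)$.
- Any remaining carriers hold $0$.

Two sequences sharing their first $j\le\min\{j_0,J\}$ digits give datasets that differ in at most $2^{j_0-j}$ carriers.

The other $H=K-k_0\ge K/2$ clients, called holders, have records $(0,X_k)$. The vectors $X_k\in\{\pm1\}^{\Theta\times[d]}$ are drawn as in Theorem 3 with $\omega=1$, independently of $\xi$. The average of all vectors $b$ is $\frac{3\tau}2\theta_\xi$. For $\xi\in\Theta$, it follows that

$$w^*=\theta_\xi+\frac{2\gamma H}{3\tau K\sqrt d}\,\bar X_\xi .\tag{9}$$

Indeed, this point is within $h/3$ of $\theta_\xi$, where the cutoff equals one, and the gradient vanishes there.

Fix $\phi$ and a holder $k$. By (2), $m_k$ is a function of $\Pi_k$, and it is the same function for every $\xi\in\Xi$. Define $Y(\Pi_k,\xi')=\|m_{k,\xi'}\|^2$ for $\xi'\in\Theta$, and $Y=0$ otherwise. Then $\sum_{\xi'}Y(\Pi_k,\xi')=\|m_k\|^2$. For every $\xi$, Theorem 1 bounds the second moment of this sum by $C(n^2\rho_\uparrow)^2$.

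Downlink group privacy verifies the hypothesis of Theorem 2 for $W=\Pi_k$ and $\rho=\rho_\downarrow$. Passing from uniform $\xi\in\Xi$ to uniform $\xi\in\Theta$ costs a factor of at most $5^d$. Averaging over $\phi$ and using $Kn^2\rho_\uparrow=d/u$, we obtain

$$\sum_{k}\mathbb E\|m_{k,\xi}\|^2\le C\,\frac du\,5^de^{12d+2\rho_\downarrow J}2^{-Jd}\le\frac{2d}{27},$$

by the choice of $J$ and $C_1$.

Apply (5) for each $\xi\in\Theta$ and average. The error in estimating $\bar X_\xi$ is at least $\frac d3-\frac94\cdot\frac{2d}{27}=\frac d6$, even if the server is told $\xi$. By (9), $\mathbb E\Delta(\hat w)\ge c\gamma^2/\tau$. Substituting the two values of $\gamma$ and using (8) gives the two claimed terms. The larger of this bound and the bound of order $u$ is at least half their sum. ■

Theorem 4 shows that downlink privacy has a cost even when the final model is never distributed. For $d\ge3$, no mechanism has a guarantee of order $\tilde O(u)$ that is independent of the downlink budget.

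### C. Colluding Clients

Under Assumption 4, Theorem 4 leaves room for an error of order $v^2$. Collusion removes that room in high dimension.

*Theorem 5:* Assume (6) and $du\ge C_2$, where $C_2$ is a sufficiently large absolute constant. There is a loss satisfying Assumptions 1–4 on all datasets such that every collusion-proof dual private mechanism has $\mathbb E\Delta(\hat w)\ge cG^2v/\tau$ on some datasets.

*Proof:* Let $d'=\lfloor d/2\rfloor\ge d/3$, and let $w',w''$ be two disjoint blocks of $d'$ coordinates of $w$. For $\|b\|\le G/2$ and $\|M\|_{\rm op}\le1$, define

$$\ell(w;b,M)=\frac{3\tau}4\|w\|^2-\langle b,w'\rangle-\frac\tau{2A}\chi(\tau w/G)\langle w'',Mw'\rangle .$$

The first three derivatives of the last term are bounded by $G/2$, $\tau/2$, and $\tau^2/(2G)$. The assumptions follow as before.

Draw $\xi$ uniformly from $\{\pm1\}^{d'}$ and, independently, a Haar matrix $U\in SO(d')$. Let $k_0=\lfloor\min\{K/2,\sqrt{d'/(16\rho_\downarrow)}\}\rfloor\ge1$. Give $k_0$ clients $n$ copies of $(G\xi/(2\sqrt{d'}),0)$. Give the remaining clients, who form the coalition $\mathcal C$, $n$ copies of $(0,U)$.

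Put $r=k_0G/(3K\tau)\ge cG\sqrt v/\tau$ and $\eta=|\mathcal C|/(3AK)\in[\frac1{6A},\frac13]$. The minimizer has

$$w'=\frac{r\,\xi}{(1-\eta^2)\sqrt{d'}},\qquad w''=\eta Uw',$$

and any leftover coordinate is zero. Indeed, this point has norm below $G/(2\tau)$, and the gradient vanishes there. It suffices to show that $U\xi$ cannot be estimated from $(V,\xi)$ with mean squared error below $d'/2$.

By (2), $m=\mathbb E[U\mid V,\xi]$ is a function of $\Pi_{\mathcal C}=(\Pi_k)_{k\in\mathcal C}$. Also by (2), the log-likelihood ratio between two values of $U$ is a sum over $k\in\mathcal C$. The mean of the $k$-th term is the KL divergence caused by changing client $k$ alone, which is at most $n^2\rho_\uparrow$. Hence $I(U;V\mid\xi)\le d/u$.

Concentration of Haar measure gives $\mathbb Ee^{\langle M,U\rangle}\le e^{C\|M\|_F^2/d'}$ for all $M$ when $d'\ge3$ [20, Ch. 5]. Apply the variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$ to the posterior and prior of $U$, with $f=\langle M,U\rangle$ and $M=d'm/(2C)$. For large $C_2$, this yields

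$$\mathbb E\|m\|_F^2\le\frac{4Cd}{ud'}\le\frac{d'}8 .$$

For a fixed matrix with $\|m\|_{\rm op}\le1$ and a standard Gaussian vector $g$,

$$\mathbb E_\xi e^{\|m\xi\|^2/4}=\mathbb E_{g,\xi}e^{\langle m^\top g,\xi\rangle/\sqrt2}\le\mathbb E_ge^{\|m^\top g\|^2/4}\le e^{\|m\|_F^2/2}.$$

Collusion-proofness gives $I(\xi;\Pi_{\mathcal C})\le k_0^2\rho_\downarrow\le d'/16$. The variational inequality, applied to the joint law of $(\xi,\Pi_{\mathcal C})$ and the product of its marginals, gives

$$\mathbb E\|m\xi\|^2\le4I(\xi;\Pi_{\mathcal C})+2\mathbb E\|m\|_F^2\le d'/2 .$$

The least mean squared error is therefore $d'-\mathbb E\|m\xi\|^2\ge d'/2$. ■

## V. Rate-Optimal Dual Differentially Private Federated Learning

The proof of Theorem 4 suggests a defense. Clients may learn only a neighborhood of a good model, so they should describe their gradients throughout that neighborhood. The server can then finish training without sending anything further.

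To *release a vector with share $\beta$* means to apply the Gaussian mechanism with budget $\beta\rho_\uparrow$ at a client, or $\beta\rho_\downarrow$ at the server. Two error formulas follow from (1).

- If each client releases a vector of sensitivity $s/n$, every $d$-dimensional block of the average has mean squared noise $s^2u/(2\beta)$.
- If $v<1$ and the server releases a vector in $\mathbb R^d$ of sensitivity $s/K$, the mean squared noise is $s^2v/(2\beta)$.

Gradients have $s=2G$. Every centered Gaussian vector $N$ satisfies $\|N\|_{(4)}^2\le\sqrt3\,\mathbb E\|N\|^2$.

Put $q=1-\frac1{2\kappa}$. For a step $w_{t+1}=w_t-(\nabla L(w_t)+e_t)/\mu$, smoothness gives

$$\Delta(w_{t+1})\le\Delta(w_t)-\frac{\|\nabla L(w_t)\|^2-\|e_t\|^2}{2\mu}.$$

Applying the PL inequality to half of the gradient term, and then iterating, yields

$$\Delta(w_{t+1})+\frac{\|\nabla L(w_t)\|^2}{4\mu}\le q\Delta(w_t)+\frac{\|e_t\|^2}{2\mu},\tag{10}$$

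$$\Delta(w_T)\le q^T\Delta(w_0)+\frac1{2\mu}\sum_{t<T}q^{T-1-t}\|e_t\|^2.\tag{11}$$

We use the shares $\beta_{t,T}=(1-q^{1/4})q^{(T-1-t)/4}$. Since $1-q^{1/4}\ge1/(8\kappa)$,

$$\sum_{t<T}\beta_{t,T}\le1,\qquad\sum_{t<T}\frac{q^{T-1-t}}{\beta_{t,T}}\le C\kappa^2,\qquad\sum_{t<T}\frac{q^{T-1-t}}{\beta_{t,T}^2}\le C\kappa^3.\tag{12}$$

Finally, define

$$\Phi=u\quad(d=1),\qquad\Phi=u\ln^2(e/u)\quad(d=2),\qquad\Phi=u^{2/d}\quad(d\ge3).$$

The following *gradient table* is a private version of the multi-resolution estimate in [10].

*Theorem 6:* Fix a ball with center $a$ and radius $R$. With total share $\beta\le1$, each client can upload at most $2/u$ vectors from which the server can estimate $\nabla L(x)-\nabla L(a)$ at any point $x$ of the ball. For each fixed $x$, the error $e$ satisfies $\|e\|_{(4)}^2\le C\mu^2R^2\Phi/\beta$.

*Proof:* Put $M_j=(3\cdot2^j)^d$. Let $J$ be the largest positive integer with $M_J\le1/u$, or $0$ if none exists. Then $2^{-J}\le6u^{1/d}$.

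Let $\mathcal N_0=\{a\}$. For $1\le j\le J$, the volume bound provides a $2^{-j}R$-net $\mathcal N_j$ of the ball with at most $M_j$ points. Assign to each $y\in\mathcal N_j$ a parent $\pi(y)\in\mathcal N_{j-1}$ within distance $2^{1-j}R$.

Put $s_j=2^{-j}\sqrt{M_j}$ and $S=\sum_{j=1}^Js_j$. The list

$$\big(\nabla L^k(y)-\nabla L^k(\pi(y))\big)_{y\in\mathcal N_j}$$

has sensitivity at most $4\mu Rs_j/n$. Client $k$ releases it with share $\beta s_j/S$. In total it sends at most $\sum_jM_j\le2/u$ vectors.

Given $x$, the server finds a nearest point of $\mathcal N_J$ and adds the averaged entries along its chain of parents. The bias is at most $\mu2^{-J}R\le6\mu R\sqrt\Phi$. The noise is Gaussian with mean square

$$\sum_{j=1}^J\frac{8\mu^2R^2s_jSu}\beta=\frac{8\mu^2R^2S^2u}\beta.$$

For $d=1$ we have $S\le5$. For $d=2$ we have $S=3J\le3\ln(1/u)$. For $d\ge3$ and $J\ge1$, the $s_j$ grow by a factor of at least $\sqrt2$, so $S^2u\le16s_J^2u\le16\cdot4^{-J}$. In every case $S^2u\le C\Phi$. ■

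Algorithm 1 uses a fresh table for each server-side step, so that no union bound over the net is needed. It also uploads tables at several radii, and the server chooses among them in secret. For $i\ge0$, set

$$R_i=\frac{2^i\kappa G\sqrt{u+v}}\tau,\qquad\vartheta_i=\frac{G^2u}{(\tau R_i)^2}+2^i\kappa^3\Phi .$$

Let $T_i$ be the least nonnegative integer with $q^{T_i}\le\vartheta_i$. Only finitely many $T_i$ are positive.

---

**Algorithm 1: Dual Private FL with Server-Side Refinement**

*Stage 1: interactive training.*

1. Set $w_0=0$. Set $T=\lceil2\kappa\ln(1/u)\rceil$ if $v<1$, and $T=0$ otherwise.
2. For $t<T$, each client releases $\nabla L^k(w_t)$ with share $\beta_{t,T}/4$. The server releases their average with share $\beta_{t,T}$ and broadcasts the result $\tilde g_t$. Everyone sets $w_{t+1}=w_t-\tilde g_t/\mu$.
3. Put $a=w_T$. If $\kappa^4\Phi\ge1$, output $a$.

*Stage 2: one last upload.*

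4. Each client releases $\nabla L^k(a)$ twice, independently, with share $1/4$ each. Call the averages $g$ and $g'$.
5. For every $i$ and $t<T_i$, each client uploads an independent table $(i,t)$ with center $a$, radius $R_i$, and share $2^{-i-3}\beta_{t,T_i}$.

*Stage 3: at the server.*

6. Choose the least $i$ with $\tau R_i\ge16\|g'\|$, and set $x_0=a$.
7. For $t<T_i$, set $x_{t+1}=x_t-(g+\text{the estimate of table }(i,t)\text{ at }x_t)/\mu$. If $\|x_{t+1}-a\|>R_i$, abort and output $a$.
8. Output $x_{T_i}$.

---

*Theorem 7:* Under Assumptions 1 and 2, Algorithm 1 is dual private and collusion-proof. If Assumption 3 also holds, then

$$\mathbb E\Delta(\hat w)\le C\,\frac{G^2}\tau\Big[u+\kappa(u+v)\min\{1,\kappa^4\Phi\}\Big].\tag{13}$$

*Proof:* **Privacy.** Each client's shares total at most $\frac14+\frac12+\sum_i2^{-i-3}=1$, which proves uplink privacy. Given all uplink noise, the broadcasts are adaptive Gaussian releases of client-level sensitivity $2G/K$ and total share at most one. A coalition's transcript is a function of these broadcasts and of its own data and noise. This proves downlink privacy for every coalition.

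**Stage 1.** The gradient errors satisfy $\|e_t\|_{(4)}^2\le CG^2(u+v)/\beta_{t,T}$, and $q^T\le u+v$. By (11), (12), and Minkowski's inequality,

$$\|\Delta(a)\|_{(2)}\le C\kappa G^2(u+v)/\tau.\tag{14}$$

This proves (13) when $\kappa^4\Phi\ge1$.

**Stage 3.** Condition on $a$ and $g'$, which fixes $i$. Write $R,\vartheta,T$ for $R_i,\vartheta_i,T_i$. Let $e_t$ be the gradient error at $x_t$, with $e_t=0$ for steps not executed. Table $(i,t)$ is independent of $x_t$, so Theorem 6 gives, for $t<T$,

$$\|e_t\|_{(4)}^2\le C(\tau R)^2\vartheta\,q^{-(T-t)/2}\le C(\tau R)^2q^{(T+t)/2}.\tag{15}$$

The last step uses $\vartheta\le2q^T$, which holds whenever $T\ge1$. By (11),

$$\Delta(\hat w)\le(q^T+\mathbf 1_{\rm abort})\Delta(a)+E_1,\qquad E_1=\frac1{2\mu}\sum_{t<T}q^{T-1-t}\|e_t\|^2.\tag{16}$$

The first bound in (15) gives $\mathbb EE_1\le C\tau R^2\vartheta$. For the other term in (16), we distinguish two cases.

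Suppose first that $\|\nabla L(a)\|>\tau R/8$. Then $\|\nabla L(a)\|\ge2\|g'\|$. With $\zeta'=g'-\nabla L(a)$, this implies $\|\nabla L(a)\|\le2\|\zeta'\|$. Hence $\Delta(a)\le2\|\zeta'\|^2/\tau$.

Suppose next that $\|\nabla L(a)\|\le\tau R/8$, so that $\Delta(a)\le\tau R^2/128$. We bound the probability of aborting. Put $\bar q=q^{1/4}$ and $E_2=\sum_{t<T}\bar q^{-(t+1)}\|e_t\|^2$. Replace $q$ by $\bar q$ in (10), divide by $\bar q^{t+1}$, and sum over the executed steps:

$$\sum_t\bar q^{-(t+1)}\|\nabla L(x_t)\|^2\le4\mu\Delta(a)+2E_2 .$$

Since $\sum_t\bar q^{t+1}\le8\kappa$, the Cauchy-Schwarz inequality gives

$$\Big(\sum_t\|x_{t+1}-x_t\|\Big)^2\le\frac{8\kappa}{\mu^2}\big(8\mu\Delta(a)+6E_2\big)\le\frac{R^2}2+\frac{48\kappa E_2}{\mu^2}.$$

An abort therefore requires $E_2\ge\kappa(\tau R)^2/96$. On the other hand, (15) gives

$$\|E_2\|_{(2)}\le C(\tau R)^2q^{T/2}\sum_tq^{t/4}\le C\kappa(\tau R)^2\sqrt\vartheta .$$

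Markov's inequality for $E_2^2$ yields $\mathbb P(\text{abort})\le C\vartheta$.

Substituting either case into (16), we obtain

$$\mathbb E[\Delta(\hat w)\mid a,g']\le C\tau R^2\vartheta+\frac{4\|\zeta'\|^2}\tau=C\frac{G^2}\tau\big(u+8^i\kappa^5(u+v)\Phi\big)+\frac{4\|\zeta'\|^2}\tau .$$

It remains to average over $a$ and $g'$. We have $\mathbb E\|\zeta'\|^2=8G^2u$. Smoothness gives $\|\nabla L(a)\|^2\le2\mu\Delta(a)$, so (14) implies

$$\|g'\|_{(4)}\le C\kappa G\sqrt{u+v}=C\tau R_0.\tag{17}$$

By the choice of $i$, $2^i\le1+32\|g'\|/(\tau R_0)$. Hence $\mathbb E8^i\le C$, and (13) follows. ■

Algorithm 1 uses $O(\kappa\ln(e/u))$ rounds. Its last upload has $O(\kappa u^{-1}\ln^2(e/u))$ vectors per client.

When $d\ge\ln(1/u)$, the factor $u^{2/d}$ is bounded below, and Theorem 4 shows that a further gain needs more structure. Under Assumption 4, the independent downlink noise proposed in [1] provides such a gain. As in [13], the server keeps its own model unperturbed.

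---

**Algorithm 2: Dual Private FL with Individual Downlink Noise**

Set $w_0=0$ and $T=\lceil2\kappa\ln(1/u)\rceil$. If $v=1$, output $w_0$. Otherwise, for $t<T$:

1. The server sends client $k$ the model $y_t^k=w_t+N_t^k$, with independent $N_t^k\sim\mathcal N\big(0,\frac{8G^2}{\tau^2K^2\beta_{t,T}\rho_\downarrow}I\big)$.
2. Client $k$ releases $\nabla L^k(y_t^k)$ with share $\beta_{t,T}$. Call its reply $g_t^k$.
3. The server sets $w_{t+1}=w_t-\frac1{\mu K}\sum_kg_t^k$.

Output $w_T$.

---

*Theorem 8:* Under Assumptions 1–4, Algorithm 2 is dual private and

$$\mathbb E\Delta(\hat w)\le C\frac{G^2}\tau\Big(\kappa u+\frac{\kappa^3v}K+\kappa^2\lambda^2v^2+\mathbf 1_{\{v=1\}}\Big).\tag{18}$$

If $\rho_\downarrow\le1$, there is a dual private mechanism with

$$\mathbb E\Delta(\hat w)\le C\kappa^4(1+\lambda^2)\frac{G^2}\tau(u+v^2).\tag{19}$$

*Proof:* Both bounds are immediate when $v=1$, so assume $v<1$.

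**Privacy.** Uplink privacy follows by composition. For the downlink, fix a client $j$ and two inputs that differ at another client. Condition on all uplink noise and on all $N_t^k$ with $k\ne j$.

Given $y_0^j,\dots,y_{t-1}^j$, the earlier replies of client $j$ agree on the two inputs, and $w_t$ is deterministic. Each update applies a map with Jacobian

$$I-\frac1{\mu K}\sum_{k\ne j}\nabla^2L^k(w+N_t^k).$$

Its eigenvalues lie in $[0,q]$, because $K\ge2$. Replacing one client changes this map by at most $2G/(\mu K)$. Hence the two values of $w_t$ differ by at most

$$\frac{2G}{\mu K(1-q)}=\frac{4G}{\tau K}.$$

Thus $y_t^j$ is a Gaussian release with share $\beta_{t,T}$. Composition and mixing prove downlink privacy.

**Accuracy.** Taylor expansion at $w_t$ splits $e_t$ into three parts:

- the averaged uplink noise;
- the sum $\frac1K\sum_k\nabla^2L^k(w_t)N_t^k$, whose terms are independent and centered given $w_t$;
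- a remainder of norm at most $\frac\nu{2K}\sum_k\|N_t^k\|^2$.

Since $\mathbb E\|N_t^k\|^2=8G^2v/(\tau^2\beta_{t,T})$,

$$\mathbb E\|e_t\|^2\le CG^2\Big(\frac{u+\kappa^2v/K}{\beta_{t,T}}+\frac{\lambda^2v^2}{\beta_{t,T}^2}\Big).$$

Now (11) and (12) give (18). This implies (19) unless $v/K>u+v^2$.

**The remaining case.** Here $v<1/K$ and $u<v/K<1/K^2$. Therefore $u\le v$ and $du\le v\rho_\downarrow\le v$.

Run steps 1 and 2 of Algorithm 1 to obtain $a$. Each client then releases $\nabla L^k(a)$ and $\nabla^2L^k(a)$ with share $1/4$ each. The Hessian has Frobenius sensitivity at most $\mu\sqrt d/n$. Privacy follows as in Theorem 7.

Let $g$ be the averaged gradient. The averaged Hessian has a noise matrix $\Gamma$, independent of $g$, with independent entries of variance $2\mu^2u$. The standard Gaussian matrix bound gives $\mathbb E\|\Gamma\|_{\rm op}^2\le Cd\mu^2u$.

Let $\hat H$ be a symmetric matrix with $\hat H\succeq\tau I$ that is nearest to the averaged Hessian in operator norm. Then $\|\hat H-\nabla^2L(a)\|_{\rm op}\le2\|\Gamma\|_{\rm op}$. The server outputs $\hat w=a-\hat H^{-1}g$, for which

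$$\|\nabla L(\hat w)\|\le\|g-\nabla L(a)\|+\frac{2\|\Gamma\|_{\rm op}\|g\|}\tau+\frac{\nu\|g\|^2}{2\tau^2}.$$

As in (17), $\|g\|_{(4)}^2\le C\kappa^2G^2v$. Hence

$$\mathbb E\|\nabla L(\hat w)\|^2\le CG^2\big(u+\kappa^4duv+\kappa^4\lambda^2v^2\big).$$

The PL inequality and $du\le v$ give (19). ■

## VI. Comparison of Convergence Rates

Our results are theoretical, so we compare rates instead of reporting experiments. Table II lists the optimal worst-case excess loss in units of $G^2/\tau$ under (6). The hidden constants depend only on $\kappa$, and also on $\lambda$ under Assumption 4. They do not depend on $d$, $K$, $n$, or the privacy budgets.

**TABLE II. Optimal excess loss of the server's model**

| Assumptions | Adversary | Regime | Rate | Theorems |
|---|---|---|---|---|
| 1–3 | one client or a coalition | $d=1$ | $\Theta(u)$ | 4, 7 |
| 1–3 | one client or a coalition | $d=2$ | $\Omega(u)$ and $O(u+vu\ln^2(e/u))$ | 4, 7 |
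| 1–3 | one client or a coalition | $d\ge3$ | $\Theta(u+vu^{2/d})$ | 4, 7 |
| 1–4 | one client | $d\ge\ln(1/u)$, $\rho_\downarrow\le1$ | $\Theta(u+v^2)$ | 4, 8 |
| 1–4 | a coalition | $du\ge C_2$ | $\Theta(u+v)$ | 4, 5, 7 |

### A. Impact of the Dimension

For $d\ge3$, downlink privacy leaves the rate unchanged exactly when $v=O(u^{1-2/d})$. This is the precise range in which the server's noise can be made negligible, as [1] anticipated.

For example, take $d=4$ and $n=K$, and suppress the dependence on the budgets. Then $u\asymp K^{-3}$ and $v\asymp K^{-2}$. A method that outputs its distributed model has error at least of order $K^{-2}$, while Algorithm 1 achieves $K^{-3}$.

### B. Impact of Collusion

Take unit budgets, $K\asymp d^{3/4}$, and $n\asymp d^{5/8}$, with constants chosen so that $du\ge C_2$. Then $u\asymp1/d$ and $v\asymp d^{-1/2}$. Under Assumption 4, Algorithm 2 has error $O(1/d)$. Every collusion-proof mechanism, including the usual one that broadcasts a single privatized aggregate, has worst-case error $\Omega(d^{-1/2})$. Individual downlink noise therefore gives a polynomial advantage when clients do not collude.

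## VII. Conclusion

This paper replaces the convergence bound of 2DP-FL with one that accounts for both directions of privacy. For a fixed condition number, it is optimal in every dimension $d\ne2$ under (6). It improves on the $u+v$ rate of existing methods, and a second mechanism shows when independent noise for each client is provably better than common noise.

The gains concern the model held by the server; delivering that model to the clients under the downlink budget restores the cost $v$. We have not determined the optimal dependence on $\kappa$, closed the squared-logarithmic gap at $d=2$, or minimized the size of the last upload in Algorithm 1.
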